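# Distributed Nonconvex Learning with Expiring Error Feedback over Lossy and Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnevale and Bastianello proved that Compressed ADMM-Tracking Gradient converges almost surely to the stationary set of a nonconvex problem, provided that the compressors are unbiased and the links are perfect. We obtain this conclusion, with an explicit rate, for arbitrary contractive compressors over links that add noise and drop packets without acknowledgment. To do so, we replace the integrator of error feedback by a memory whose entries expire on a dyadic schedule. Without noise, an $\varepsilon$-stationary point is reached in $O(\sqrt\chi/(cp\varepsilon^2))$ communication rounds, where $\chi$ is the condition number of the graph, $c$ the compression parameter, and $p$ the delivery probability. With noise, constant average redundancy gives a bounded mean-square error, and growing redundancy gives exact convergence. We also extend the guarantee for the original algorithm to biased compressors, and show that this algorithm can be defeated by noise or by a single lost packet.

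## I. Introduction

Networked devices can train a common model without pooling their data by solving

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\sum_{i=1}^N f_i(x),\tag{1}$$

where the smooth nonconvex loss $f_i$ is known only to agent $i$. For large $n$, the messages must be compressed. Error feedback [3], [4] preserves exact convergence by letting the two ends of a link accumulate the same compressed corrections. If a correction is lost or perturbed and the sender is not told, the two accumulators disagree from then on. This paper studies *exact nonconvex learning with compression when the sender does not know what was received*.

For perfect links, much is known. Let $c$ be the compression parameter and $\chi$ the condition number of the graph, which plays the role of an inverse spectral gap. With exact gradients, BEER [5] and MoTEF [6] bound the squared gradient norm by $O(\chi^3/(cT))$, and CED-EF [7] by $O(\chi^2/(cT))$. For averaging, Ascent-gossip [8] needs $O(c^{-1}\sqrt\chi\log\chi)$ rounds per constant-factor reduction of the error. All these methods rely on identical memories at the two ends of a link.

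Without compression, packet losses are tolerated by ADMM-based schemes [2], [9] and by self-healing methods [10]. Quantized messages have been protected by retransmission [11], and consensus over erasure channels by tree codes [12]. The closest treatment of noise is the primal-dual method of [13], which combines compression with random edge activation and additive noise.

Carnevale and Bastianello [1] added error feedback to ADMM-Tracking Gradient [2]. Their main theorem gives almost sure convergence, without a rate. It assumes a radially unbounded cost, unbiased and almost surely bounded contractive compressors, a small relaxation parameter, and perfect links.

Our main contribution is Theorem 1. It concerns a variant of their method with a new error feedback module. It allows every contractive compressor, every relaxation parameter in $(0,1)$, unacknowledged losses, and noise unknown to the sender. To our knowledge, no earlier nonconvex guarantee covers this combination. Without noise, the rate after $T$ rounds is $O(\sqrt\chi/(cpT))$, with no logarithmic factor. Even for $p=1$, this improves the network dependence of [5]–[7]. Theorem 2 strengthens the result of [1] for the unmodified algorithm, and Section V shows why imperfect links require a modification.

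Several ingredients are borrowed. The dyadic decomposition is that of Fenwick trees [14] and private counters [15], and it resembles hierarchical prediction in video coding [16]. Repeated compression of a residual comes from [17], and linear prediction of gradients appears in [18]. The square-root acceleration of tuned ADMM for averaging is known [19], as are small-gain proofs for gradient tracking [20]. The new element is a one-way link whose error is controlled by the *second* differences of its input, at constant amortized cost. These are the differences that ADMM keeps under control uniformly in the graph.

*Notation:* The graph $\mathcal G$ is undirected and connected, with $N\ge2$ nodes, neighbor sets $\mathcal N_i$, and degrees $d_i$. We set $d:=\max_i d_i$ and $\mathbf d:=\sum_i d_i$. The smallest positive Laplacian eigenvalue is $\lambda_{\mathcal G}$, and $\chi:=d/\lambda_{\mathcal G}\ge 1/2$. For $x=\operatorname{col}(x_i)$, let $\bar x:=\frac1N\sum_i x_i$, $Jx:=\operatorname{col}(\bar x,\dots,\bar x)$, $x_\perp:=x-Jx$, and $G(x):=\operatorname{col}(\nabla f_i(x_i))$. Iterations start at $t=1$, and sequences vanish for $t\le0$. We write $\Delta a^t:=a^t-a^{t-1}$, and $\dot a$ is the sequence $\Delta a$ with its first term replaced by zero. Finally,

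$$\|a\|_T:=\Big(\sum_{t=1}^T\mathbb E\|a^t\|^2\Big)^{1/2}.$$

## II. Problem Description and Preliminaries

### A. Problem Setup

Communication takes place in synchronous *rounds*. In one round, each agent may send each neighbor one *packet*, that is, one output of its compressor $\mathcal C_i$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.

**Assumption 2.** There is $c\in(0,1]$ such that each call of a compressor satisfies $\mathbb E\|\mathcal C_i(u)-u\|^2\le(1-c)\|u\|^2$, conditionally on its input $u$ and on the past.

**Assumption 3.** A packet sent from $i$ to $j$ arrives with probability $p_{ij}\ge p>0$. If it arrives, it is perturbed by additive noise with zero mean and second moment at most $\sigma^2$. The arrival patterns and the noise vectors of the various rounds are mutually independent, and independent of the internal randomness of the compressors. The receiver knows whether a packet arrived. The sender observes neither arrivals nor noise.

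Assumption 2 includes Top-$k$ and unscaled Rand-$k$. Assumption 3 allows the losses of one round to be correlated across links.

### B. Compressed ADMM-Tracking Gradient

With parameters $\rho,\delta,\gamma>0$ and $\alpha\in(0,1)$, Algorithm 2 of [1] is

$$\begin{aligned}
\operatorname{col}(y_i^t,s_i^t)&=\tfrac1{1+\rho d_i}\Big(\operatorname{col}(x_i^t,\nabla f_i(x_i^t))+\textstyle\sum_{j\in\mathcal N_i}z_{ij}^t\Big),\\
x_i^{t+1}&=(1-\gamma)x_i^t+\gamma(y_i^t-\delta s_i^t),\\
w_{ij}^t&=2\rho\operatorname{col}(y_i^t,s_i^t)-z_{ij}^t,\\
m_{ij}^{t+1}&=m_{ij}^t+\mathcal C_i(w_{ij}^t-m_{ij}^t),\\
z_{ij}^{t+1}&=(1-\alpha)z_{ij}^t+\alpha\hat m_{ji}^t .
\end{aligned}\tag{2}$$

Here $w_{ij}$ is the message that uncompressed ADMM would send. Agent $i$ starts from $\hat m_{ji}^1=m_{ji}^1$ and adds to $\hat m_{ji}$ every packet received from $j$. The analysis in [1] rests on the identity $\hat m^t=m^t$.

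Let $\mathcal X^\star$ be the set of vectors whose $N$ blocks all equal one stationary point of $f$. It is the zero set of

$$\phi(x):=\Big(\tfrac{\delta^2}{N}\|\nabla f(\bar x)\|^2+\|x_\perp\|^2\Big)^{1/2}.$$

We will use the constants

$$\beta:=\frac1{1-\alpha},\qquad \Gamma:=1+\delta L,\qquad \kappa:=\rho d+\frac1{\rho\lambda_{\mathcal G}}\ \ge\ 2\sqrt\chi\ \ge\ \sqrt2 .$$

## III. Dyadic ADMM-Tracking Gradient

The update of $x_i$ in (2) uses only $y_i-\delta s_i$, so we track the single vector $x_i-\delta\nabla f_i(x_i)$. The substantial change concerns the memory, in which every correction now has a finite lifetime.

Let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-:=t-\ell(t)$. The correction created at iteration $s$ lives for $\ell(s)$ iterations. The corrections alive at iteration $t$ are therefore indexed by

$$\mathcal A_t:=\{s\ge1: s\le t<s+\ell(s)\}=\{t,\,t^-,\,(t^-)^-,\dots\}\setminus\{0\}.$$

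These indices are obtained by clearing the lowest binary ones of $t$, one at a time. They all exceed $t/2$, and their lifetimes are distinct. Correction $s\in\mathcal A_t$ is given the weight

$$\omega_{t,s}:=\frac{t-s^-}{\ell(s)}\in[1,2),$$

which implements linear extrapolation. Note that $\omega_{t,t}=1$.

The *rank* $k(t)$ is defined by $2^{k(t)}=\ell(t^-)$ if $t^->0$, and by $2^{k(t)}=t$ otherwise. In both cases $\ell(t)\le2^{k(t)}$. Iterations of high rank are rare, so we can afford to spend more rounds on them. Given a nondecreasing *redundancy* sequence $r_t\ge1$, set

$$\Theta_t:=10+2\ln\beta+5k(t),\qquad K_t:=\Big\lceil\frac{2\Theta_t}{c}\Big\rceil,\qquad R_t:=\Big\lceil\frac{r_t(k(t)+1)^2\Theta_t}{p}\Big\rceil .\tag{3}$$

**Algorithm 1 (Dyadic ADMM-Tracking Gradient, agent $i$).** Choose any $x_i^1,z_{ij}^1\in\mathbb R^n$. For $t=1,2,\dots$, perform the following steps, for all $j\in\mathcal N_i$.

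1. Compute
$$v_i^t=x_i^t-\delta\nabla f_i(x_i^t),\qquad y_i^t=\frac{v_i^t+\sum_{j\in\mathcal N_i} z_{ij}^t}{1+\rho d_i},\qquad x_i^{t+1}=(1-\gamma)x_i^t+\gamma y_i^t .$$
2. Form the message and its prediction error,
$$w_{ij}^t=2\rho y_i^t-z_{ij}^t,\qquad u_{ij}^t=w_{ij}^t-\sum_{s\in\mathcal A_t\setminus\{t\}}\omega_{t,s}\,q_{ij}^s .$$
3. For $l=1,\dots,K_t$, compute the packet $\zeta_l=\mathcal C_i\big(u_{ij}^t-\frac12\sum_{l'<l}\zeta_{l'}\big)$. Store $q_{ij}^t=\frac12\sum_l\zeta_l$.
4. Send each $\zeta_l$ to $j$ exactly $R_t$ times.
5. Let $\hat\zeta_l$ be the mean of the received copies of the $l$-th packet of $j$, or $0$ if none arrived. Store $\hat q_{ji}^t=\frac12\sum_l\hat\zeta_l$.
6. Update
$$\hat m_{ji}^t=\sum_{s\in\mathcal A_t}\omega_{t,s}\,\hat q_{ji}^s,\qquad z_{ij}^{t+1}=(1-\alpha)z_{ij}^t+\alpha\hat m_{ji}^t,$$
and discard the expired corrections.

Iteration $t$ takes $K_tR_t$ rounds. The initial state enters our bounds through

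$$B:=\sqrt{2\delta(f(\bar x^1)-f^\star)}+\Gamma\|x_\perp^1\|,\qquad Z:=\|v^1\|+\|z^1\|/\sqrt\rho .$$

**Theorem 1.** *Let Assumptions 1–3 hold. Take any $\alpha\in(0,1)$, $\rho>0$, $\delta>0$, and*

$$0<\gamma\le\frac{\alpha(1-\alpha)}{24\,\kappa\,\Gamma^2}.\tag{4}$$

*Then Algorithm 1 has the following properties.*

*(i) For every $T\ge1$,*

$$\sum_{t=1}^T\mathbb E\,\phi(x^t)^2\le\frac{32(B+Z)^2}{\gamma}+\frac{5120\,\Gamma^2\beta^2\kappa\,\mathbf d\,\sigma^2}{\rho\,c}\sum_{t=1}^T\frac1{r_t}.\tag{5}$$

*(ii) The first $T$ iterations take at most $C(1+\ln\beta)^2\,r_T\,T/(cp)$ rounds, where $C$ is an absolute constant.*

*(iii) If $\sigma=0$ or $\sum_t1/r_t<\infty$, then $\phi(x^t)\to0$ almost surely. If, in addition, $f$ is radially unbounded, then $\operatorname{dist}(x^t,\mathcal X^\star)\to0$ almost surely.*

Thus $r_t\equiv1$ gives exact convergence under losses, and a bounded time-averaged error under noise. The choice $r_t=t\ln^2(t+2)$ gives exact convergence under both. The next corollary counts rounds for a prescribed accuracy.

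**Corollary 1.** *Let Assumptions 1–3 hold, and choose $x^1=0$, $z^1=0$, $\alpha=1/2$, $\delta=1/L$, $\rho=(d\lambda_{\mathcal G})^{-1/2}$, and $\gamma=1/(768\sqrt\chi)$. Let*

$$D_0:=\frac1N\Big(L(f(0)-f^\star)+\sum_i\|\nabla f_i(0)\|^2\Big),\qquad 0<\varepsilon^2\le D_0 .$$

*With a suitable constant redundancy and horizon $T$, Algorithm 1 achieves*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\big\|\tfrac1N\nabla f(\bar x^t)\big\|^2+\tfrac{L^2}N\|x_\perp^t\|^2\Big]\le\varepsilon^2$$

*within*

$$O\!\left(\frac{\sqrt\chi\,D_0}{c\,p\,\varepsilon^2}\Big(1+\frac{L^2d^2\sigma^2}{c\,\varepsilon^2}\Big)\right)$$

*rounds. The implied constant is absolute.*

Our analysis also applies to the unmodified method.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and run (2) over perfect links. For all $\rho,\delta>0$ and $0<\alpha\le c/(128\kappa)$, there is $\bar\gamma>0$ such that $\sum_{t\ge1}\mathbb E\,\phi(x^t)^2<\infty$ for every $\gamma\in(0,\bar\gamma]$ and every initial state with $\hat m^1=m^1$. If $f$ is radially unbounded, then $\operatorname{dist}(x^t,\mathcal X^\star)\to0$ almost surely.*

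The proofs are given in Sections IV-E and IV-F.

**Remark 1.** Theorem 2 removes unbiasedness and almost sure boundedness from [1, Th. 1], and it adds an $O(1/T)$ rate. It therefore covers the Top-1 and Rand-1 compressors tested in [1]. The statement in [1] quantifies its thresholds before $\rho$, but its proof yields thresholds that depend on $\rho$, as ours do.

**Remark 2.** Algorithm 1 stores up to $1+\log_2t$ corrections at each end of a directed link. It needs a common iteration counter and lower bounds on $c$ and $p$. Its numerical constants are large and have not been optimized.

## IV. Algorithm Analysis

Section IV-A splits the algorithm into three blocks. Sections IV-B to IV-D bound the gain of each block, and Section IV-E closes the loop.

### A. Interpretation as a Feedback Interconnection

Define $A$ and $P$ by $(Ay)_{ij}=y_i$ and $(Pz)_{ij}=z_{ji}$, and let $D:=A^\top A$ be the degree matrix. With the *link error* $e^t:=\hat m^t-w^t$, the consensus block is

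$$(I+\rho D)y^t=v^t+A^\top z^t,\qquad w^t=2\rho Ay^t-z^t,\qquad z^{t+1}=(1-\alpha)z^t+\alpha P(w^t+e^t).\tag{6}$$

The link block, formed by steps 2–6, maps $w$ to $e$. With the *tracking error* $\tilde y^t:=y^t-Jv^t$, the optimization block is

$$x^{t+1}=(1-\gamma)x^t+\gamma\big(Jx^t-\delta JG(x^t)+\tilde y^t\big).\tag{7}$$

By induction on $t$, all variables have finite second moments. Hence every norm $\|\cdot\|_T$ below is finite.

### B. Consensus Block

Set $M:=2\beta\kappa/\alpha$ and $g:=\beta\sqrt{2\kappa/\rho}$.

**Lemma 1.** *For all input sequences $v,e$ with deterministic $v^1$, and all $T$, system (6) satisfies*

$$\|\tilde y\|_T\le M\|\dot v\|_T+\sqrt M\,Z+g\|e\|_T,\tag{8a}$$

$$\|\Delta^2w\|_T\le\sqrt{5\beta\rho}\,(\|\dot v\|_T+Z)+2\beta\|e\|_T,\tag{8b}$$

$$\|\Delta w\|_T\le3\beta\sqrt{\rho\kappa}\,(\|\dot v\|_T+Z)+8\alpha\beta^2\kappa\|e\|_T.\tag{8c}$$

The proof is in Appendix A. The gain from $e$ to $\Delta^2w$ does not depend on the graph. For this reason, the schedule (3) does not depend on it either.

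### C. Link Block

**Lemma 2.** *Under Assumptions 2 and 3, for all $T$,*

$$\|e\|_T\le\frac1{4\beta}\|\Delta^2w\|_T+S_T,\qquad S_T^2:=\frac{20\,\mathbf d\,\sigma^2}{c}\sum_{t=1}^T\frac1{r_t}.\tag{9}$$

*Moreover, $\sum_{t\le T}K_tR_t\le C(1+\ln\beta)^2r_TT/(cp)$ for an absolute constant $C$.*

The proof is in Appendix B.

### D. Optimization Block

**Lemma 3.** *Let Assumption 1 hold and let $\gamma\le1/\Gamma$. For every input $\tilde y$ and all $T$, system (7) satisfies*

$$\|\phi(x)\|_T\le B/\sqrt\gamma+2\Gamma\|\tilde y\|_T,\tag{10a}$$

$$\|\dot x\|_T\le2\sqrt\gamma\,B+3\gamma\Gamma\|\tilde y\|_T.\tag{10b}$$

*If $\sup_T\|\tilde y\|_T<\infty$, then $\phi(x^t)\to0$ almost surely. If $f$ is also radially unbounded, then $\operatorname{dist}(x^t,\mathcal X^\star)\to0$ almost surely.*

The proof is in Appendix C.

### E. Proof of Theorem 1 and Corollary 1

Substituting (8b) into (9) and solving for $\|e\|_T$ gives

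$$\|e\|_T\le\frac{\sqrt{5\beta\rho}}{2\beta}(\|\dot v\|_T+Z)+2S_T .$$

Since $M\ge2\beta\kappa\ge2$, we have

$$g\,\frac{\sqrt{5\beta\rho}}{2\beta}=\frac{\sqrt{10\beta\kappa}}2\le\frac{\sqrt{5M}}2\le\min\{M,2\sqrt M\}.$$

Therefore (8a) yields

$$\|\tilde y\|_T\le2M\|\dot v\|_T+3\sqrt M\,Z+2gS_T .$$

Assumption 1 gives $\|\dot v\|_T\le\Gamma\|\dot x\|_T$. Condition (4) reads $12M\Gamma^2\gamma\le1$, so Lemma 3 applies. After inserting (10b), the coefficient of $\|\tilde y\|_T$ on the right is $6M\Gamma^2\gamma\le1/2$. Hence

$$\|\tilde y\|_T\le8M\Gamma\sqrt\gamma\,B+6\sqrt M\,Z+4gS_T .\tag{11}$$

By (10a), and using $12M\Gamma^2\gamma\le1$ again,

$$\|\phi(x)\|_T\le\frac{\frac73B+\sqrt{12}\,Z}{\sqrt\gamma}+8\Gamma gS_T\le\frac{4(B+Z)}{\sqrt\gamma}+8\Gamma gS_T .$$

Squaring proves (i). Part (ii) is contained in Lemma 2. Under the hypothesis of (iii), $S_T$ is bounded, so (iii) follows from (11) and Lemma 3.

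For the corollary, we have $\beta=\Gamma=2$, $\kappa=2\sqrt\chi$, and $\kappa/\rho=2d$, and (4) holds with equality. Also $\mathbf d\le Nd$ and $L^2(B+Z)^2/N\le4D_0$. Take $r_t\equiv r$ and multiply (5) by $L^2/(NT)$. The left side becomes the average in the corollary, and the right side is

$$O\!\left(\frac{\sqrt\chi D_0}{T}+\frac{L^2d^2\sigma^2}{cr}\right).$$

Choose $T$ of order $\sqrt\chi D_0/\varepsilon^2$ and $r$ of order $1+L^2d^2\sigma^2/(c\varepsilon^2)$, and apply (ii). ∎

### F. Proof of Theorem 2

Over perfect links, (2) contains system (6) in dimension $2n$, with $v_i=\operatorname{col}(x_i,\nabla f_i(x_i))$ and $e=m-w$. Writing $\mathcal C$ for the compressors applied link by link, we have

$$e^1=m^1-\Delta w^1,\qquad e^{t+1}=\big(e^t+\mathcal C(-e^t)\big)-\Delta w^{t+1}.$$

Thus $\|e\|_T\le\|m^1\|+\sqrt{1-c}\,\|e\|_T+\|\Delta w\|_T$. The bound on $\alpha$ implies $\beta\le2$ and $8\alpha\beta^2\kappa\le c/4$. Since $1-\sqrt{1-c}\ge c/2$, (8c) gives

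$$\tfrac c4\|e\|_T\le\|m^1\|+6\sqrt{\rho\kappa}\,(\|\dot v\|_T+Z).$$

The update of $x$ in (2) is (7) with input $\tilde y':=(y-Jx)-\delta(s-JG(x))$. The norm of this input is at most $1+\delta$ times that of the tracking error of (6). By (8a) and $\|\dot v\|_T\le(1+L)\|\dot x\|_T$,

$$\|\tilde y'\|_T\le C_1\|\dot x\|_T+C_2 ,$$

where $C_1$ and $C_2$ do not depend on $T$ or $\gamma$, and $C_1$ does not depend on the initial state. Let $\bar\gamma:=\min\{1/\Gamma,\,1/(6\Gamma C_1)\}$. For $\gamma\le\bar\gamma$, (10b) gives $\sup_T\|\tilde y'\|_T<\infty$, and Lemma 3 completes the proof. ∎

## V. Counterexamples

We first show that Theorem 2 does not extend to imperfect links, whatever the tuning.

**Proposition 1.** *Run (2) with any parameters, $N=2$, $n=1$, $f_i(x)=x^2/2$, and identity compressors. Let $\psi$ be the row vector $(1,-\delta)$.*

*(a) If there is no noise and exactly one packet $\zeta$ is lost, with $\psi\zeta\ne0$, then $x^t$ does not converge to $\mathcal X^\star=\{0\}$.*

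*(b) If no packet is lost and the received packets carry independent zero-mean noise with covariance $\sigma^2I/2$, $\sigma>0$, then $\frac1T\sum_{t\le T}\mathbb E\|x^t\|^2\to\infty$.*

*Proof.* Let $a_i^t:=y_i^t-\delta s_i^t=(x_i^{t+1}-(1-\gamma)x_i^t)/\gamma$. From (2),

$$\psi z_{ij}^t=(1+\rho)a_i^t-(1-\delta)x_i^t,\qquad \psi m_{ij}^{t+1}=2\rho a_i^t-\psi z_{ij}^t,$$

$$\alpha\,\psi\hat m_{ji}^t=\psi z_{ij}^{t+1}-(1-\alpha)\psi z_{ij}^t .$$

Hence, for $t\ge2$, $\psi(\hat m_{ji}^t-m_{ji}^t)$ is a fixed linear function of $x^{t-1},\dots,x^{t+2}$. On the other hand, $\hat m_{ji}^t-m_{ji}^t$ is the sum of the past noises minus the sum of the lost packets. In case (a), the linear function for the affected link is eventually a nonzero constant. In case (b), its variance grows linearly in $t$. ∎

Part (b) concerns an unbounded horizon, so it is compatible with the finite noisy experiment reported in [1].

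One might hope to repair the integrator with a leak or a higher-order filter. The next result shows that no time-invariant linear decoder has the properties in Lemma 2.

**Proposition 2.** *Consider a scalar link without losses, whose compressor returns its input with probability $c\in(0,1)$ and $0$ otherwise. Let the sender choose its inputs $u^s$ by any causal rule, and let the receiver output $\hat m^t=\sum_{s\le t}h_{t-s}\hat\zeta^s$, where $\hat\zeta^s$ is the packet received in round $s$. Suppose that $\sum_t\mathbb E(\hat m^t-1)^2<\infty$ in the absence of noise. Then, under independent zero-mean noise of variance $\sigma^2>0$, we have $\mathbb E(\hat m^t-1)^2\to\infty$.*

*Proof.* Consider first the noiseless link, and let $h_k$ be the first nonzero coefficient. Given $u^s$ and the past, $\hat m^{s+k}$ has variance $h_k^2c(1-c)(u^s)^2$. Hence $\sum_s\mathbb E(u^s)^2<\infty$, and the packets are almost surely square summable.

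If $h$ were square summable, the convolution $\hat m^t$ would tend to $0$. This contradicts $\hat m^t\to1$ almost surely. So $\sum_jh_j^2=\infty$, and noise adds $\sigma^2\sum_{j<t}h_j^2\to\infty$ to the mean-square error. ∎

## VI. Conclusions

Giving the corrections of error feedback dyadic lifetimes makes compressed ADMM-Tracking Gradient robust to unacknowledged losses and to noise, for every contractive compressor. Losses cost a factor $1/p$ in our round bound, and the dependence on the network is $\sqrt\chi$. We do not know whether the same guarantees can be obtained with a bounded number of stored vectors per link.

## Appendix

### A. Proof of Lemma 1

We prove the bounds for deterministic sequences. They then hold along each sample path, and the general case follows from Minkowski's inequality. By linearity, the responses to $z^1$, $v$, and $e$ can be bounded separately.

Expanding $\|2\rho Ay-z\|^2$ and using $A^\top z-\rho Dy=y-v$ gives, for real or complex vectors,

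$$\|w\|^2+\rho\|2y-v\|^2=\|z\|^2+\rho\|v\|^2.\tag{12}$$

Let $H:=(I+\rho D)^{-1}$ and $\mathcal R:=2\rho AHA^\top-I$, so that $w=\mathcal Rz+2\rho AHv$. The matrix $\mathcal R$ is symmetric, and $\|\mathcal R\|\le1$ by (12).

*Step 1: response to $z^1$.* For $v=e=0$, (6) and (12) give

$$\|z^{t+1}\|^2=\|z^t\|^2-4\alpha\rho\|y^t\|^2-\frac1{\alpha\beta}\|z^{t+1}-z^t\|^2 .$$

Summing over $t$ yields

$$\|y\|_T\le\frac{\|z^1\|}{2\sqrt{\alpha\rho}}\le\sqrt{M/\rho}\,\|z^1\|,\qquad \|\Delta w\|_T^2\le(1+\alpha\beta)\|z^1\|^2=\beta\|z^1\|^2 .$$

In particular, $\|\Delta^2w\|_T\le2\sqrt\beta\|z^1\|$. These bounds are covered by the $z^1$ terms in (8).

*Step 2: frequency domain.* Now let $z^1=0$. For $|\lambda|=1$ with $\lambda\neq1$, set

$$\mu:=1+\frac{\lambda-1}\alpha,\qquad h:=\frac{\mu-1}{\mu+1}=\frac{\lambda-1}{\lambda-1+2\alpha}.$$

Since $2\operatorname{Re}(\lambda-1)=-|\lambda-1|^2$ and $|\lambda-1+2\alpha|\ge1-|1-2\alpha|\ge2\alpha/\beta$, we have

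$$|\mu|^2=1+\frac{|\lambda-1|^2}{\alpha^2\beta},\qquad |h|\le\frac{\beta|\lambda-1|}{2\alpha},\qquad|1-h|\le\beta.\tag{13}$$

The state matrix $(1-\alpha)I+\alpha P\mathcal R$ has no eigenvalue of modulus at least one, except possibly $1$. Each transfer function used below is therefore proper and rational, with no pole of modulus at least one except possibly $1$. A uniform bound on the punctured unit circle excludes that pole. By Parseval's identity and causality, the bound is then also a gain in $\|\cdot\|_T$.

At frequency $\lambda$, the last equation of (6) is $\mu Pz=w+e$. With $a_\pm:=(a\pm Pa)/2$, it splits into

$$(1+\mu)z_+=(2\rho Ay+e)_+,\qquad(1-\mu)z_-=(2\rho Ay+e)_- .\tag{14}$$

*Step 3: response to $v$.* Let $e=0$ and $\|v\|=1$. Then $\|w\|=|\mu|\|z\|$, so (12) and (13) give

$$\frac{|\lambda-1|^2}{\alpha^2\beta}\|z\|^2+\rho\|2y-v\|^2=\rho .$$

Thus $\|2y-v\|\le1$. Since $I-2J$ is orthogonal, it follows that $\|y\|$, $\|y-v\|$, and $\|y-Jv\|$ are all at most $1$. Moreover, $\|w\|^2\le\|z\|^2+\rho$, and so

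$$|\lambda-1|^2\|w\|^2\le(\alpha^2\beta+4)\rho\le5\beta\rho.\tag{15}$$

Let $\Lambda:=A^\top(I-P)A/2$, which is half the Laplacian, and let $Q:=A^\top(I+P)A/2$. Then $Q+\Lambda=D$ and $0\preceq Q\preceq dI$. By (14),

$$z_+=\rho(1-h)(Ay)_+,\qquad z_-=\rho(1-h^{-1})(Ay)_- .$$

Substituting into the first equation of (6), and then taking norms, we get

$$y+\rho hQy+\rho h^{-1}\Lambda y=v,\tag{16}$$

$$\|z\|^2=\rho|1-h|^2\big(\rho\,y^*Qy+\rho|h|^{-2}y^*\Lambda y\big).\tag{17}$$

Suppose that $\kappa|h|\le1$. Then $\rho d|h|\le1$, and (16) gives $\|\Lambda y\|\le2|h|/\rho$. The positive eigenvalues of $\Lambda$ are at least $\lambda_{\mathcal G}/2$, so

$$\|y-Jy\|\le\frac{4|h|}{\rho\lambda_{\mathcal G}},\qquad \rho|h|^{-2}y^*\Lambda y\le\frac8{\rho\lambda_{\mathcal G}}.$$

Applying $J$ to (16) gives $\|J(y-v)\|\le\rho d|h|$. Hence $\|y-Jv\|\le4\kappa|h|$.

Suppose instead that $\kappa|h|>1$. Then $\|y-Jv\|\le1\le4\kappa|h|$. The inner product of (16) with $y$ gives $\rho|h|^{-1}y^*\Lambda y\le1+\rho d|h|$, and hence $\rho|h|^{-2}y^*\Lambda y\le2\kappa$.

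In both cases, (13), (17), and $\rho\,y^*Qy\le\rho d$ yield

$$\|y-Jv\|\le\min\{1,M|\lambda-1|\},\qquad\|z\|^2\le8\beta^2\rho\kappa,\qquad\|w\|^2\le9\beta^2\rho\kappa.\tag{18}$$

By (15) and (18), the gains from $\Delta v$ to $\tilde y$, $\Delta^2w$, and $\Delta w$ are at most $M$, $\sqrt{5\beta\rho}$, and $3\beta\sqrt{\rho\kappa}$, respectively.

The sequence $\Delta v$ is $\dot v$ plus an impulse $v^1$. For $\tilde y$, we bound the effect of the impulse more precisely. Since $|e^{\mathrm i\vartheta}-1|\ge2|\vartheta|/\pi$ on $[-\pi,\pi]$, (18) shows that the energy of the response is at most

$$\frac{\|v^1\|^2}{\pi}\int_0^\infty\min\Big\{M^2,\frac{\pi^2}{4\vartheta^2}\Big\}\,d\vartheta=M\|v^1\|^2 .$$

This accounts for all the $v$ terms in (8).

*Step 4: response to $e$.* The transfer matrix from $v$ to $z$ is $2\rho(\mu P-\mathcal R)^{-1}AH$. The one from $e$ to $y$ is $HA^\top(\mu P-\mathcal R)^{-1}$. As $P$ and $\mathcal R$ are symmetric, the second is the transpose of the first divided by $2\rho$. By (18), its norm is at most $\beta\sqrt{8\rho\kappa}/(2\rho)=g$. This completes (8a).

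Let $v=0$. Then $\|w\|\le\|z\|$ and $|\mu|\|z\|\le\|z\|+\|e\|$. Using (13) and $|\mu|+1\le2/\alpha$, we obtain

$$|\lambda-1|^2\|w\|\le|\lambda-1|^2\,\frac{|\mu|+1}{|\mu|^2-1}\,\|e\|\le2\alpha\beta\|e\|,$$

which completes (8b). Finally, (14) and $\max\{1,|h|\}\le2\beta$ give

$$|\lambda-1|\|w\|\le\alpha|\mu-1|\|z\|\le2\alpha\beta\,(2\rho\sqrt d\,g+1)\|e\|\le8\alpha\beta^2\kappa\|e\|,$$

because $2\rho\sqrt d\,g=2\beta\sqrt{2\rho d\kappa}\le2\sqrt2\,\beta\kappa$. This completes (8c). ∎

### B. Proof of Lemma 2

*Step 1: counting.* An iteration $t$ has rank $k$ exactly when $t=2^k$, or $t\equiv2^k+2^j \pmod{2^{k+1}}$ for some $0\le j<k$. Hence any $2^{k+1}$ consecutive iterations include at most $k+1$ of rank $k$. No iteration of rank $k$ precedes $2^k$, so at most $(k+1)2^{-k}T$ of the first $T$ iterations have rank $k$.

For $t\le T$, (3) gives

$$K_t\le\frac{3\Theta_t}c,\qquad R_t\le\frac{2r_T(k(t)+1)^2\Theta_t}p,\qquad\Theta_t\le(10+2\ln\beta)(k(t)+1).$$

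Therefore

$$\sum_{t\le T}K_tR_t\le\frac{6(10+2\ln\beta)^2\,r_TT}{cp}\sum_{k\ge0}(k+1)^52^{-k},$$

which is the bound on the number of rounds.

*Step 2: one iteration.* Fix a directed link and omit its indices. Let $\varrho_l:=u^t-\frac12\sum_{l'\le l}\zeta_{l'}$. The parallelogram law gives

$$\|\varrho_l\|^2+\|\zeta_l/2\|^2=\tfrac12\|\varrho_{l-1}\|^2+\tfrac12\|\varrho_{l-1}-\zeta_l\|^2 .$$

By Assumption 2, the right side has expectation at most $(1-c/2)\,\mathbb E\|\varrho_{l-1}\|^2$. With $\tilde m^t:=q^t-u^t=-\varrho_{K_t}$, iterating and telescoping give

$$\mathbb E\|\tilde m^t\|^2\le \exp(-\Theta_t)\,\mathbb E\|u^t\|^2,\qquad\sum_l\mathbb E\|\zeta_l/2\|^2\le\mathbb E\|u^t\|^2 .\tag{19}$$

In particular, $\mathbb E\|q^t\|^2\le4\,\mathbb E\|u^t\|^2$.

Write $\hat q^t=q^t-\xi^t+\nu^t$. Here $\xi^t$ is the sum of $\zeta_l/2$ over the packets of which no copy arrived, and $\nu^t$ is the contribution of the noise. Given the packets, each is missed independently with probability $\varpi=(1-p_{ij})^{R_t}\le\exp(-\Theta_t)$. Thus

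$$\mathbb E\|\xi^t\|^2=\varpi^2\,\mathbb E\|q^t\|^2+\varpi(1-\varpi)\sum_l\mathbb E\|\zeta_l/2\|^2\le4\exp(-\Theta_t)\,\mathbb E\|u^t\|^2 .\tag{20}$$

The number $X$ of received copies of a packet is binomial, so

$$\mathbb E[\mathbf 1_{X>0}/X]\le2\,\mathbb E[1/(X+1)]\le2/(pR_t).$$

The vector $\nu^t$ depends only on the channel variables of iteration $t$. The $\nu^t$ are therefore independent with zero mean, and

$$\mathbb E\|\nu^t\|^2\le\frac{K_t\sigma^2}{2pR_t}\le\frac{3\sigma^2}{2c\,r_t(k(t)+1)^2}.\tag{21}$$

Set $\eta:=\exp(-10)/\beta^2$ and

$$U:=\sum_{t\le T}16^{-k(t)}\,\mathbb E\|u^t\|^2 .$$

Since $\exp(-\Theta_t)\le\eta\,64^{-k(t)}$ and $\ell(t)\le2^{k(t)}$, (19) and (20) imply

$$\sum_{t\le T}\ell(t)^2\,\mathbb E\|\tilde m^t\|^2\le\eta U,\qquad\sum_{t\le T}\ell(t)^2\,\mathbb E\|\xi^t\|^2\le4\eta U .\tag{22}$$

*Step 3: bounding $U$.* Let $m^t:=\sum_{s\in\mathcal A_t}\omega_{t,s}q^s$, so that $m^t=w^t+\tilde m^t$. Suppose that $a:=t^->0$, and put $b:=a^-$ and $\theta:=\ell(t)/\ell(a)\le1/2$. Then $\mathcal A_t\setminus\{t\}=\mathcal A_a$. The affine function

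$$\tau\mapsto\sum_{s\in\mathcal A_a}\frac{\tau-s^-}{\ell(s)}\,q^s$$

equals $m^a$ at $\tau=a$ and $m^b$ at $\tau=b$, where $m^0=0$. Its value at $\tau=t$ is therefore $(1+\theta)m^a-\theta m^b$. Hence

$$u^t=\bar u^t-(1+\theta)\tilde m^a+\theta\tilde m^b,\qquad\bar u^t:=w^t-(1+\theta)w^a+\theta w^b .\tag{23}$$

If $t^-=0$, we set $\bar u^t:=u^t=w^t$.

Now use $w^t=\sum_{\tau\ge1}\max\{t-\tau+1,0\}\,\Delta^2w^\tau$. If $t^->0$, the coefficient of $\Delta^2w^\tau$ in $\bar u^t$ is piecewise linear in $\tau$. It vanishes for $\tau\le b+1$ and for $\tau\ge t+1$, and it peaks at $\tau=a+1$ with value $\ell(t)$. If $t^-=0$, there are $t$ nonzero coefficients, each at most $t$.

In both cases, with $k=k(t)$, the coefficients lie in $[0,2^k]$ and are supported in $(t-2^{k+1},t]$. By Cauchy–Schwarz,

$$\|\bar u^t\|^2\le2\cdot8^k\sum_{t-2^{k+1}<\tau\le t}\|\Delta^2w^\tau\|^2 .$$

By Step 1, each $\tau$ lies in at most $k+1$ such windows of rank $k$. Consequently,

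$$\sum_{t\le T}16^{-k(t)}\,\mathbb E\|\bar u^t\|^2\le2\sum_{k\ge0}(k+1)2^{-k}\,\|\Delta^2w\|_T^2=8\|\Delta^2w\|_T^2 .$$

From (23), $\|u^t\|^2\le3\|\bar u^t\|^2+7\|\tilde m^a\|^2+7\|\tilde m^b\|^2$. An index $s\ge1$ can play the role of $a$ or $b$ only when $s\in\mathcal A_t$, hence for at most $\ell(s)$ values of $t$. By (22), $U\le24\|\Delta^2w\|_T^2+7\eta U$. Since $7\eta<1/25$,

$$U\le25\|\Delta^2w\|_T^2 .\tag{24}$$

*Step 4: the receiver's error.* We have

$$e^t=\tilde m^t-\sum_{s\in\mathcal A_t}\omega_{t,s}\xi^s+\sum_{s\in\mathcal A_t}\omega_{t,s}\nu^s .$$

By (22), the first term has squared norm at most $\eta U$.

The lifetimes in $\mathcal A_t$ are distinct powers of two, so $\sum_{s\in\mathcal A_t}\omega_{t,s}^2/\ell(s)\le8$. By Cauchy–Schwarz, the square of the second term at time $t$ is at most $8\sum_{s\in\mathcal A_t}\ell(s)\|\xi^s\|^2$. Each $s$ belongs to $\ell(s)$ of the sets $\mathcal A_t$. By (22), the second term has squared norm at most $32\eta U$.

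For the third term, use independence and (21), together with $k(s)\ge\log_2\ell(s)$ and $s>t/2$. Its second moment at time $t$ is at most

$$4\cdot\frac{3\sigma^2}{2c\,r_{\lceil t/2\rceil}}\sum_{j\ge0}\frac1{(j+1)^2}\le\frac{10\sigma^2}{c\,r_{\lceil t/2\rceil}} .$$

The sum of these bounds over $t\le T$ is at most $(20\sigma^2/c)\sum_{t\le T}1/r_t$.

Finally, add each of the three squared bounds over the $\mathbf d$ directed links, and use (24) and the triangle inequality. For the stacked sequences,

$$\|e\|_T\le5(1+\sqrt{32})\sqrt\eta\,\|\Delta^2w\|_T+S_T .$$

Since $5(1+\sqrt{32})\exp(-5)<1/4$, this proves (9). ∎

### C. Proof of Lemma 3

Averaging (7) gives $\bar x^{t+1}=\bar x^t-\gamma\delta(a^t+b^t)$, where $a^t:=\nabla f(\bar x^t)/N$ and

$$b^t:=\frac1N\sum_i\Big(\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)-\frac{\tilde y_i^t}\delta\Big),\qquad\delta\sqrt N\|b^t\|\le\delta L\|x_\perp^t\|+\|\tilde y^t\| .$$

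The gradient of $f/N$ is $L$-Lipschitz and $\gamma\delta L\le1$. The descent lemma then gives

$$f(\bar x^{t+1})\le f(\bar x^t)-\tfrac12N\gamma\delta\|a^t\|^2+\tfrac12N\gamma\delta\|b^t\|^2 .\tag{25}$$

Moreover, $x_\perp^{t+1}=(1-\gamma)x_\perp^t+\gamma\tilde y_\perp^t$. By convexity,

$$\|x_\perp^{t+1}\|^2\le(1-\gamma)\|x_\perp^t\|^2+\gamma\|\tilde y^t\|^2 .\tag{26}$$

Let $X_1:=\delta\sqrt N\|a\|_T$, $X_2:=\|x_\perp\|_T$, and $Y:=\|\tilde y\|_T$. Summing (25) and (26) over $t\le T$ yields

$$X_1\le\sqrt{2\delta(f(\bar x^1)-f^\star)/\gamma}+\delta LX_2+Y,\qquad X_2\le\|x_\perp^1\|/\sqrt\gamma+Y .$$

Since $\|\phi(x)\|_T\le X_1+X_2$, we obtain (10a). Next, $x^{t+1}-x^t=\gamma(-x_\perp^t-\delta JG(x^t)+\tilde y^t)$, so

$$\|\dot x\|_T\le\gamma(X_1+\Gamma X_2+Y)\le2\sqrt\gamma B+\gamma(2\Gamma+1)Y,$$

which gives (10b).

Suppose that $\sup_T\|\tilde y\|_T<\infty$. Then $\sum_t\phi(x^t)^2$ and $\sum_t\|b^t\|^2$ have finite expectation, so they are finite almost surely. Hence $\phi(x^t)\to0$, and $f(\bar x^t)$ is bounded above by (25). If $f$ is radially unbounded, then $x^t$ is bounded. By continuity of $\phi$, all its limit points lie in $\mathcal X^\star$, and so $\operatorname{dist}(x^t,\mathcal X^\star)\to0$. ∎
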